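\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Ninc}{N_{\mathsf{inc}}}
\newcommand{\Nna}{N_{\mathsf{na}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}

\title{Nearly Instance-Optimal State Certification\\ With Side Information at High Precision}
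\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source emits copies of a state $\rho$ on two registers $A$ and $B$, and claims that it is a known state $\sigma$. We want to certify only the $d$-dimensional register $A$: accept if $\rho=\sigma$, and reject if $\norm{\rho_A-\sigma_A}_1\ge\eps$, whatever $B$ contains. For probability distributions, such untrusted side information is useless. How much is it worth for quantum states?

We show that for every $\sigma$ and every $\eps\le c/(d\log d)$, the copy complexity is $f(\sigma)/\eps^2$ up to logarithmic factors in the dimensions. Here $2\log f(\sigma)$ is a R\'enyi-2 mutual information between $A$ and its mirror image in the canonical purification of $\sigma$. The $2/3$-quasinorm of Valiant and Valiant and the fidelity functional of Chen, Li and O'Donnell are both special cases of $f$. The upper bound holds at every precision with an extra term $\widetilde O(\sqrt d/\eps)$.

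For adaptive incoherent measurements, we give a variational formula that is tight up to universal constants once $\eps$ is polynomially small in the least nonzero eigenvalue of $\sigma$. In that regime two rounds always suffice, and one round can be polynomially worse. Finally, a classical label of $O(\log d)$ bits lets any state be certified with $O(\sqrt d/\eps+1/\eps^2)$ incoherent measurements. For the maximally mixed state, no unentangled side information does better.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In \emph{quantum state certification}, a tester holds the description of a state $\sigma$ and copies of an unknown state $\rho$, and must tell $\rho=\sigma$ apart from $\norm{\rho-\sigma}_1\ge\eps$. In dimension $d$, the worst case costs $\Theta(d/\eps^2)$ copies with coherent measurements \cite{OW15,BOW19}. It costs $\Theta(d^{3/2}/\eps^2)$ with incoherent measurements, which act on one copy at a time \cite{BCL20,CLO22,CHLL22}.

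Chen, Li and O'Donnell \cite{CLO22} asked for a functional of $\sigma$ that gives the coefficient of $1/\eps^2$ on every instance. Their answer is built from
\[
d\cdot F(\sigma,I/d)=\norm{\sigma}_{1/2},
\]
where $F$ is the fidelity. Up to logarithms and the truncation of small eigenvalues, the coefficient is $\sqrt{\operatorname{rank}\sigma}\,\norm{\sigma}_{1/2}$ for incoherent measurements \cite{CLO22,CHLL22} and $\norm{\sigma}_{1/2}$ for coherent ones \cite{OW25}. For a probability distribution $p$, it is instead governed by $\norm{p}_{2/3}$ \cite{VV17}. The quantum problem is harder because the unknown state need not commute with $\sigma$.

\medskip\noindent\textbf{Three Answers for One Spectrum.}
A device prepares a mixed state by preparing something larger and withholding part of it. Suppose the target is $I/d$. If the device reveals nothing else, certification takes $d/\eps^2$ copies. If it also reports which basis vector it prepared, the tester can check the report. This rules out noncommuting alternatives and leaves a classical problem that takes $\sqrt d/\eps^2$ copies. If the device hands over a purification, then $1/\eps^2$ copies are enough. In none of these cases does the tester have to trust the extra register.

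\medskip\noindent\textbf{Untrusted Side Information.}
These are three instances of one problem. Fix a state $\sigma$ on registers $A$ and $B$. The tester must accept $\sigma$, and must reject \emph{every} state $\rho$ on $AB$ with $\norm{\rho_A-\sigma_A}_1\ge\eps$. The register $B$ may be a measurement record, a noisy half of an entangled pair, or the part of an environment that can be collected.

The classical version of this problem is no different from ordinary identity testing. A tester that sees only $A$ can sample $B$ from its conditional law under $\sigma$, so it gains nothing from being handed $B$. The examples above show that quantum side information can save a factor of $d$. This leads to our question.

\begin{center}
\emph{Which functional of a bipartite state gives the cost of certifying one of its halves?}
\end{center}

\subsection{Our Results}

Let $d=\dim A\ge2$ and $D=\dim AB$. We write $N(\sigma,\eps)$ for the copy complexity with arbitrary measurements. We write $\Ninc$ and $\Nna$ for the complexities with adaptive and nonadaptive incoherent measurements. The letters $c,C$ denote universal positive constants, and $\widetilde O,\widetilde\Theta$ hide only powers of $\log D$.

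Reading the matrix $\sqrt\sigma$ as a vector gives the \emph{canonical purification} of $\sigma$, a pure state on $ABA^*B^*$. Its marginal $\omega$ on $AA^*$ is the \emph{reflected state} of \cite{DF21}. It is determined by
\begin{equation}\label{eq:omega}
\Tr\bigl(\omega\,(X\otimes Y^{\top})\bigr)=\Tr\bigl(\sqrt\sigma\,X\sqrt\sigma\,Y\bigr)\qquad\text{for all operators $X,Y$ on $A$.}
\end{equation}
Our functional is
\begin{equation}\label{eq:f}
f(\sigma)\triangleq\inf_{\tau}\ \bigl\lVert(\tau\otimes\tau^\top)^{-1/4}\,\omega\,(\tau\otimes\tau^\top)^{-1/4}\bigr\rVert_2 ,
\end{equation}
where $\tau$ ranges over full-rank states on $A$. Thus $2\log f$ is the least sandwiched R\'enyi-2 divergence of $\omega$ from a product $\tau\otimes\tau^\top$, which is a form of mutual information between $A$ and $A^*$. We always have $1\le f\le d$.

\begin{theorem}[See Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:main}
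For every state $\sigma$ on $AB$ and every $0<\eps\le c$,
\[
N(\sigma,\eps)=O\Bigl(\Bigl(\frac{f(\sigma)}{\eps^2}+\frac{\sqrt d}{\eps}\Bigr)\log D\Bigr).
\]
If $\eps\le c\,f(\sigma)/(d\log d)$, then
\[
\Omega\Bigl(\frac{f(\sigma)}{\eps^2\log d}\Bigr)\le N(\sigma,\eps)\le O\Bigl(\frac{f(\sigma)\log D}{\eps^2}\Bigr).
\]
\end{theorem}

The range of the second statement includes all $\eps\le c/(d\log d)$, however large $B$ is and however small the eigenvalues of $\sigma$ are.

\begin{example}\label{ex:values}
The following values are computed in Appendix~\ref{app:examples}.
\begin{center}
\begin{tabular}{ll}
Side information & $f(\sigma)$\\\hline
none & $\norm{\sigma_A}_{1/2}=d\cdot F(\sigma_A,I/d)$\\
the index of an eigenvector of $\sigma_A$ & $\norm{\sigma_A}_{2/3}$\\
a purification of $\sigma_A$ & $1$
\end{tabular}
\end{center}
So the functionals of \cite{CLO22} and \cite{VV17} measure the same thing. In the first case $A$ is entangled with its mirror image, and in the second it is classically correlated with it.

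Suppose next that $\sigma$ is invariant under a group of product unitaries $U\otimes V$ that acts irreducibly on $A$. Then $f=d\cdot2^{-S_2/2}$, where $S_2=-\log\Tr\omega^2$ is the R\'enyi-2 reflected entropy. For such states, Theorem~\ref{thm:main} gives that entropy an operational meaning. For instance, take $k$ EPR pairs, each suffering each nontrivial Pauli error with probability $t$. Then
\[
f=\Bigl(1+12\bigl(t+\sqrt{t(1-3t)}\bigr)^2\Bigr)^{k/2}.
\]
This is exponentially smaller than $2^k$ for every fixed $t<1/4$, although the pairs are separable once $t\ge1/6$.
\end{example}

For incoherent measurements, the answer is a different functional $g(\sigma)$. It is the least standard deviation of a two-copy estimator whose mean dominates $\norm{\rho_A-\sigma_A}_1^2$, where the first copy is measured and the outcome selects an observable for the second (Definition~\ref{def:g}).

\begin{theorem}[See Section~\ref{sec:inc}]\label{thm:inc}
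Let $\sigma$ be any state on $AB$, and let $\lambda$ be its least nonzero eigenvalue. If $0<\eps\le c\lambda^4$, then
\[
\Ninc(\sigma,\eps)=\Theta\Bigl(\frac{1+g(\sigma)}{\eps^2}\Bigr),
\]
and two nonadaptive rounds attain this bound. Moreover, for infinitely many $d$ there is a $\sigma$ with $B$ classical such that $\Ninc=O(d^{3/8}/\eps^2)$ and $\Nna=\Omega(d^{1/2}/\eps^2)$ for all sufficiently small $\eps$.
\end{theorem}

Without side information, adaptivity saves at most logarithmic factors at high precision \cite{CHLL22}. Theorem~\ref{thm:inc} shows that a classical register is enough to change this.

Our last theorem has no high-precision assumption. Call $\sigma$ a \emph{labelled ensemble} if $\sigma=\sum_xp_x\,\psi_x\otimes\proj x$ with every $\psi_x$ pure. This describes a source that announces which pure state it has sent.

\begin{theorem}[See Section~\ref{sec:together}]\label{thm:labels}
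Let $0<\eps\le c$.
\begin{enumerate}
\item Every state $\sigma_A$ is the marginal of a labelled ensemble, with labels of $O(\log d)$ bits, for which
\[
\Nna=O\bigl(\norm{\sigma_A}_{2/3}/\eps+1/\eps^2\bigr)\le O\bigl(\sqrt d/\eps+1/\eps^2\bigr).
\]
\item Every separable $\sigma$ with $\sigma_A=I/d$ has $N=\Omega(\sqrt d/\eps+1/\eps^2)$.
\item For every labelled ensemble with $\sigma_A=I/d$, each of $N$, $\Ninc$ and $\Nna$ is $\widetilde\Theta(f(\sigma)/\eps^2+\sqrt d/\eps)$.
\end{enumerate}
\end{theorem}

A short label therefore lowers the incoherent cost of mixedness testing from $d^{3/2}/\eps^2$ to $\sqrt d/\eps+1/\eps^2$. For small $\eps$ and large $d$, this is less than the $\sqrt d/\eps^2$ samples needed for classical uniformity testing.

\medskip\noindent\textbf{Limitations.}
We do not determine $N$ for general $\sigma$ at low precision. The formula $f/\eps^2$ can already fail at $\eps\le20f/d$ (Appendix~\ref{app:range}), so the range in Theorem~\ref{thm:main} is the best possible in terms of $f$ and $d$, up to a factor $O(\log d)$. We give no closed form for $g$, and we do not bound gate complexity.

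\subsection{Related Work}

\noindent\textbf{State Certification.}
The closest works are \cite{CLO22,CHLL22,OW25}, which treat the case where $B$ is trivial. There they also give bounds at low precision, by truncating the spectrum. Wadhwa and Chen \cite{WC26} study measurements on a bounded number of copies. Seyfried, Sen and Tomamichel \cite{SST26} study adaptivity for testing in fidelity.

\medskip\noindent\textbf{Untrusted Help.}
Dupuis, Fehr, Lamontagne and Salvail \cite{DFLS18} certify mixed states with the help of a prover who supplies full purifications, without assuming independent copies. Caro et al.\ \cite{CEH24} study interactive proofs for quantum learning and testing. Our model has no interaction, and the side information is an arbitrary fixed extension of $\sigma_A$. We know of no earlier instance-dependent bounds for it.

\medskip\noindent\textbf{Reflected Entropy.}
Dutta and Faulkner \cite{DF21} introduced the entropies of $\omega$ in holography. Burri \cite{Bur25} discusses the question of their operational meaning and answers it for the entropy of order $\infty$. Example~\ref{ex:values} concerns order $2$.

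\section{Overview of Techniques}

The trace norm is dominated by a family of Euclidean norms $\norm{\cdot}_\tau$, one for each reference state $\tau$ on $A$. Each of them suggests a quadratic test. We choose the $\tau$ that minimizes the noise $\Gamma_\tau$ of that test. The same $\tau$ then defines the hard instance.

\paragraph{The Lower Bound.}
We perturb $\sigma$ to $\sqrt\sigma(I+O)\sqrt\sigma$, where $O$ is a centered Gaussian matrix on $A$. This lifts a perturbation of $\sigma_A$ through the Petz recovery map \cite{Pet86}. Indistinguishability follows from the quantum Ingster--Suslina method of \cite{OW25}, applied to a different divergence from the $\chi^2$ family of \cite{TKR10}. The main task is to show that the marginal moves far in trace norm. The optimality of $\tau$ turns out to bound a matrix variance in operator norm. That is the hypothesis needed for the fourth-moment proof of the noncommutative Khintchine inequality \cite{LP91,HM07}.

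\paragraph{The Upper Bound.}
We start from the weighted swap observable of \cite{BOW19}, which estimates $\norm{\rho_A-\sigma_A}_\tau^2$ from two copies and ignores $B$. We then bucket the spectrum of the \emph{joint} state $\sigma$, in the manner of \cite{CLO22}, and pinch the observable according to the sum of the two bucket indices. As in the pinching method of \cite{Hay02}, the signal drops by at most the number of blocks. The noise under $\sigma$ drops to $O(1+\Gamma_\tau)$.

The noise under $\rho$ is harder to control, since $\rho$ may be nowhere near $\sigma$. We therefore first measure the square of the observable. We show that any state which passes this check is within infidelity $O(1/n)$ of a state with small noise, where $n$ is the number of copies.

\paragraph{Why the Reflected State?}
An observable that commutes with $\sigma\otimes\sigma$ has the same second moment whether the state is placed on one side of it or split evenly between the two sides. The split form is built from the numbers $\Tr(\sqrt\sigma X\sqrt\sigma Y)$, which are the entries of $\omega$. The same numbers are the pairwise correlations in the lower bound.

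\paragraph{Incoherent Measurements.}
Convex duality turns the absence of a good two-copy estimator into a covariance matrix $\Sigma$. Because the trace class has cotype 2, a Gaussian perturbation with this covariance is far from zero. Following the martingale approach of \cite{CHLL22}, we show that its likelihood ratio is rarely much below $1$, for any adaptive strategy.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:framework} collects the tools shared by our lower bounds. Sections~\ref{sec:lower} and~\ref{sec:upper} prove Theorems~\ref{thm:main} and~\ref{thm:labels}. Section~\ref{sec:inc} proves Theorem~\ref{thm:inc}. Appendix~\ref{app} contains the computations involving $f$.

\section{Technical Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\norm\cdot_p$ for Schatten (quasi)norms and $\norm\cdot$ for the operator norm. Hermitian matrices form a Euclidean space with $\ip{X,Y}=\Tr XY$. For linear maps on a Euclidean space, $\norm\cdot_F$ is the Frobenius norm. An operator $X$ on $A$ is identified with $X\otimes I$, and $X^\circ\triangleq X-\Tr(\sigma_AX)I$. The projector onto the support of $\sigma$ is $\Pi$. Logarithms written $\log$ are in base $2$.

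\subsection{The Testing Problem}

Call $\rho$ \emph{$\eps$-far} if $\norm{\rho_A-\sigma_A}_1\ge\eps$. A tester must accept $\sigma$, and reject each $\eps$-far state, with probability at least $2/3$. An incoherent tester measures each copy of $AB$ with a finite POVM, chosen using its random coins and the earlier outcomes. A nonadaptive tester uses only its coins for this choice. Clearly $N\le\Ninc\le\Nna$.

\begin{fact}\label{fact:support}
At the cost of $O(1/\eps^2)$ more copies and no more rounds, an incoherent tester may assume that $\rho=\Pi\rho\Pi$, provided it rejects all such states that are $\eps/2$-far.
\end{fact}
\begin{proof}
Precede each measurement by $\{\Pi,I-\Pi\}$, and reject if the second outcome ever occurs. If $\Tr(I-\Pi)\rho>\eps^2/16$, this happens within $32/\eps^2$ copies with probability at least $2/3$. Otherwise, conditioned on its not happening, the tester runs on $\Pi\rho\Pi/\Tr\Pi\rho$. By the gentle measurement lemma, this state is within $\eps/2$ of $\rho$ in trace norm.
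\end{proof}

\subsection{Weighted Norms}

For a Hermitian $\tau$, let $J_\tau(X)=(\tau X+X\tau)/2$, so that $\ip{X,J_\tau X}=\Tr\tau X^2$. For a full-rank state $\tau$ on $A$, put $\norm\Delta_\tau^2=\ip{\Delta,J_\tau^{-1}\Delta}$. Cauchy--Schwarz against $\sgn\Delta$ gives
\begin{equation}\label{eq:dominate}
\norm\Delta_1\le\norm\Delta_\tau .
\end{equation}
Let $\tau_i$ be the eigenvalues of $\tau$, and let $E_{ij}$ be the matrix units in an eigenbasis. The \emph{$\tau$-basis} $\{X_\alpha\}$ consists of the $d^2$ matrices
\[
\frac{E_{ii}}{\sqrt{\tau_i}},\qquad\frac{E_{ij}+E_{ji}}{\sqrt{\tau_i+\tau_j}},\qquad\frac{\mathrm i(E_{ij}-E_{ji})}{\sqrt{\tau_i+\tau_j}}\qquad(i<j).
\]
It is orthonormal for $\ip{\cdot,J_\tau\cdot}$. With $w_{ij}=2/(\tau_i+\tau_j)\le(\tau_i\tau_j)^{-1/2}$, we have
\begin{equation}\label{eq:basis}
\sum_\alpha\ip{X_\alpha,\Delta}X_\alpha=J_\tau^{-1}\Delta,\qquad\sum_\alpha X_\alpha\otimes X_\alpha=\sum_{i,j}w_{ij}\,E_{ij}\otimes E_{ji}.
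\end{equation}

\begin{definition}\label{def:gamma}
For Hermitian $X$ on $A$, let $R(X)=\Tr_B(\sqrt\sigma X^\circ\sqrt\sigma)$. Then $\ip{X,RY}=\Tr(\sqrt\sigma X^\circ\sqrt\sigma Y^\circ)$, so $R$ is symmetric and positive semidefinite. Define
\[
\Gamma_\tau=\norm{J_\tau^{-1/2}RJ_\tau^{-1/2}}_F,\qquad
\calS=\Bigl\{\tfrac13\bigl(\tau_0+\sigma_A+I/d\bigr):\tau_0\text{ a state on }A\Bigr\},\qquad
\Gamma=\min_{\tau\in\calS}\Gamma_\tau .
\]
\end{definition}

Equivalently, $\Gamma_\tau=\norm G_F$ for the Gram matrix $G_{\alpha\beta}=\ip{X_\alpha,RX_\beta}$. Every $\tau\in\calS$ satisfies $\sigma_A\preceq3\tau$ and $I\preceq3d\,\tau$, and hence $w_{ij}\le3d$. Our proofs work with $\Gamma$. The next lemma, proved in Appendix~\ref{app:compare}, converts the results to $f$.

\begin{lemma}\label{lem:compare}
We have $1\le f\le d$, $\ \Gamma\le3f$, and $f\le C(1+\Gamma)\log d$.
\end{lemma}

\subsection{Miscellaneous Facts}

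If $\xi$ is a state and $X$ is supported on its support, then H\"older's inequality gives
\begin{equation}\label{eq:holder}
\norm X_1\le\norm{\xi^{-1/4}X\xi^{-1/4}}_2 .
\end{equation}
We use the Paley--Zygmund inequality in the form $\Pr[Z\ge\frac12\E Z]\ge(\E Z)^2/(4\E Z^2)$ for $Z\ge0$.

\begin{fact}\label{fact:gauss}
Let $Y_1,Y_2,\dots$ be finitely many Hermitian $m\times m$ matrices, and let $Y=\sum_i\gamma_iY_i$ for independent standard Gaussians $\gamma_i$.
\begin{enumerate}
\item \cite{Tro15} $\E\norm Y\le\bigl(2\ln(2m)\norm{\sum_iY_i^2}\bigr)^{1/2}$.
\item If the $Y_i$ are orthonormal, then $\E\norm Y\le C\sqrt m$. (This is the usual bound for the Gaussian unitary ensemble, combined with Jensen's inequality.)
\item (Cotype 2 of the trace class \cite{TJ74}.) $\E\norm Y_1^2\ge c\sum_i\norm{Y_i}_1^2$.
\item (Equivalence of Gaussian moments \cite{LT91}.) $\E\norm Y_1^4\le C(\E\norm Y_1^2)^2$.
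\end{enumerate}
\end{fact}

Finitely supported weighted state designs and unitary designs of every order exist, by Carath\'eodory's theorem.

\section{General Lower Bound Framework}\label{sec:framework}

Our random alternatives are far only with constant probability. This is enough.

\begin{lemma}\label{lem:lecam}
Fix one of the three measurement models. Let $\rho$ be a random state that is $\eps$-far with probability at least $\beta$. Suppose that for every $n$-copy protocol in the model, the outcome distributions under $\sigma^{\otimes n}$ and $\E\rho^{\otimes n}$ have total variation distance at most $\beta/2$. Then the copy complexity in that model is $\Omega_\beta(n)$.
\end{lemma}
\begin{proof}
A majority vote over $O_\beta(1)$ runs of a tester has error at most $\beta/8$. It rejects the mixture with probability at least $7\beta/8$, and rejects $\sigma$ with probability at most $\beta/8$. So it uses more than $n$ copies.
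\end{proof}

\begin{lemma}\label{lem:chaos}
Let $\gamma,\gamma'$ be independent standard Gaussian vectors. Let $\mathcal E=-\mathcal E$ be a symmetric set, and let $G$ be a real matrix with $\norm G_F\le1/2$. Then
\[
\E\exp\bigl(1_{\mathcal E}(\gamma)1_{\mathcal E}(\gamma')\,\gamma^\top G\gamma'\bigr)\le\exp(\norm G_F^2).
\]
\end{lemma}
\begin{proof}
By symmetry we may replace $\exp$ by $\cosh$. Removing the indicators then only increases the expectation. The result is $\prod_i(1-s_i^2)^{-1/2}\le\exp(\sum_is_i^2)$, where the $s_i$ are the singular values of $G$.
\end{proof}

\begin{lemma}\label{lem:baseline}
For every $\sigma$ and $0<\eps\le c$, we have $N=\Omega(1/\eps^2)$.
\end{lemma}
\begin{proof}
Choose a basis of $A$ in which $\sigma_A$ has constant diagonal. Let $Z$ be diagonal in this basis, with $\lceil d/2\rceil$ entries $+1$ and the rest $-1$. Then $|\Tr\sigma_AZ|\le1/3$. Write a purification of $\sigma$ as $\cos\theta\,\Psi_++\sin\theta\,\Psi_-$, where $\Psi_\pm$ are unit vectors with $Z\Psi_\pm=\pm\Psi_\pm$. Thus $|\cos2\theta|\le1/3$.

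Replacing $\theta$ by $\theta+\eps$ changes the expectation of $Z$ by $2\sin\eps\,|\sin(2\theta+\eps)|\ge\eps$. The new state is therefore $\eps$-far. The two purifications have overlap $\cos\eps$, so $n$ copies give total variation distance at most $\eps\sqrt n$. Apply Lemma~\ref{lem:lecam}.
\end{proof}

\section{Lower Bounds for Coherent Measurements}\label{sec:lower}

Put $r=\norm{\Tr_A\Pi}$ and $\kappa=\min\{d,\sqrt{dr\log D}\}$. For a labelled ensemble, $r=1$.

\begin{theorem}\label{thm:lower}
For every $\sigma$ and $0<\eps\le c\,\Gamma/\kappa$, we have $N=\Omega(\Gamma/\eps^2)$.
\end{theorem}

\subsection{Lower Bound Instance I: Lifted Gaussian Perturbations}

Let $\tau\in\calS$ attain $\Gamma>0$, and write $J=J_\tau$. With independent standard Gaussians $\gamma_\alpha$, set
\[
s=(11\eps/\Gamma)^2,\qquad O=\sqrt s\sum_\alpha\gamma_\alpha X_\alpha,\qquad\rho_O=\sqrt\sigma\,(I+O^\circ)\sqrt\sigma .
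\]
By \eqref{eq:basis}, $O$ has covariance $sJ^{-1}$. The matrix $\rho_O$ has trace $1$ and marginal $\sigma_A+R(O)$.

\begin{lemma}\label{lem:far}
$\Pr[\norm{R(O)}_1\ge\eps]\ge1/108$.
\end{lemma}
\begin{proof}
Let $Y=J^{-1}R(O)$ and $M=\E Y^2$. The covariance of $Y$ is $sJ^{-1}RJ^{-1}RJ^{-1}$, and $\Gamma_\tau^2=\Tr(J^{-1}RJ^{-1}R)$. So for every Hermitian $H$,
\[
\Tr HM=\E\ip{Y,J_HY}=s\Tr\bigl(J_HJ^{-1}RJ^{-1}RJ^{-1}\bigr)=-\frac s2\cdot\frac{d}{dt}\Big|_{t=0}\Gamma_{\tau+tH}^2 .
\]
In particular, $\Tr\tau M=s\Gamma^2$. Since $\tau$ is a minimizer on the convex set $\calS$, we get $\Tr\tau'M\le s\Gamma^2$ for all $\tau'\in\calS$. Taking $\tau_0$ in the definition of $\calS$ to be the projector onto a top eigenvector of $M$ gives $\norm M\le3s\Gamma^2$.

Write $Y=\sum_\alpha\gamma_\alpha Y_\alpha$. By Wick's formula,
\[
\E Y^4=M^2+\sum_\alpha Y_\alpha MY_\alpha+\sum_{\alpha,\beta}Y_\alpha Y_\beta Y_\alpha Y_\beta .
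\]
The first two terms have norm at most $\norm M^2$. At a vector $v$, the quadratic form of the third is
\[
\sum_{\alpha,\beta}\ip{Y_\beta Y_\alpha v,Y_\alpha Y_\beta v}\le\sum_{\alpha,\beta}\norm{Y_\beta Y_\alpha v}^2,
\]
and the right side is the quadratic form of the second. Hence $\E\Tr\tau Y^4\le27s^2\Gamma^4$.

Now $\norm{R(O)}_1\ge\ip{\sgn Y,JY}=\Tr\tau|Y|$. Apply H\"older's inequality to the spectral measure of $Y$ in the state $\tau$, averaged over $\gamma$. This gives
\[
\E\norm{R(O)}_1\ge\frac{(\E\Tr\tau Y^2)^{3/2}}{(\E\Tr\tau Y^4)^{1/2}}\ge\frac{\sqrt s\,\Gamma}{\sqrt{27}}\ge2\eps .
\]
By \eqref{eq:dominate}, $\E\norm{R(O)}_1^2\le\E\Tr\tau Y^2=s\Gamma^2$. Paley--Zygmund finishes the proof.
\end{proof}

\begin{lemma}\label{lem:feasible}
$\E\norm{\Pi O\Pi}\le C\sqrt s\,\kappa$. If $\norm{\Pi O\Pi}\le1/2$, then $\rho_O$ is a state.
\end{lemma}
\begin{proof}
The covariance of $O$ is at most $3sd\cdot\Id$. Add an independent Gaussian to make it equal to $3sd\cdot\Id$. Jensen's inequality and Fact~\ref{fact:gauss}(2) then give $\E\norm O\le C\sqrt s\,d$. Next, by \eqref{eq:basis},
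\[
\sum_\alpha X_\alpha\Pi X_\alpha=\sum_{i,j}w_{ij}E_{ij}\Pi E_{ji}\preceq3d\,(I\otimes\Tr_A\Pi).
\]
So Fact~\ref{fact:gauss}(1) gives $\E\norm{\Pi O\Pi}\le C\sqrt{sdr\log D}$. For the last claim, $|\Tr\sigma_AO|\le\norm{\Pi O\Pi}$, and therefore $\norm{\Pi O^\circ\Pi}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\bar O=O$ if $\norm{\Pi O\Pi}\le1/2$, and $\bar O=0$ otherwise. Put $\rho=\rho_{\bar O}$. If $c$ is small, then Lemmas~\ref{lem:far} and~\ref{lem:feasible} and Markov's inequality show that $\rho$ is $\eps$-far with probability at least $1/200$.

For an independent copy $\rho'=\rho_{\bar O'}$, and with inverses taken on the support of $\sigma$,
\[
0\le\Tr\bigl(\sigma^{-1/2}\rho\,\sigma^{-1/2}\rho'\bigr)=1+\ip{\bar O,R\bar O'}.
\]
Apply \eqref{eq:holder} with $\xi=\sigma^{\otimes n}$, and then Lemma~\ref{lem:chaos} to the matrix $nsG$. When $ns\Gamma\le1/2$, we obtain
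\[
\norm{\E\rho^{\otimes n}-\sigma^{\otimes n}}_1^2\le\E\bigl(1+\ip{\bar O,R\bar O'}\bigr)^n-1\le\exp(n^2s^2\Gamma^2)-1 .
\]
Since $ns\Gamma=121n\eps^2/\Gamma$, Lemma~\ref{lem:lecam} applies with $n$ a small multiple of $\Gamma/\eps^2$.
\end{proof}

\subsection{Lower Bound Instance II: Subsampling}

\begin{lemma}\label{lem:subsample}
If $\sigma$ is separable, $\sigma_A=I/d$ and $0<\eps\le c$, then $N=\Omega(\sqrt d/\eps)$.
\end{lemma}
\begin{proof}
Write $\sigma=\E_x[\psi_x\otimes\zeta_x]$ with each $\psi_x$ pure. Let $m=\lfloor d/(128\eps^2)\rfloor\ge d$. Draw $x_1,\dots,x_m$ independently, and put $\rho=\frac1m\sum_j\psi_{x_j}\otimes\zeta_{x_j}$. Each copy of $\rho$ picks a uniform index $j$. Conditioned on $n$ such indices being distinct, the average state is $\sigma^{\otimes n}$. So the total variation distance in Lemma~\ref{lem:lecam} is at most $n^2/m$.

The marginal moves by $\Delta=\frac1m\sum_jZ_j$, where $Z_j=\psi_{x_j}-I/d$. These matrices are independent, with mean zero, $\E Z_j^2=(1/d-1/d^2)I$ and $\Tr Z_j^4\le1$. Using $\Tr(Z_jZ_kZ_jZ_k)\le\Tr(Z_j^2Z_k^2)$, we get
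\[
\frac1{2m}\le\E\Tr\Delta^2\le\frac1m,\qquad\E\Tr\Delta^4\le\frac1{m^3}+\frac3{m^2d}\le\frac4{m^2d}.
\]
H\"older's inequality gives $\E\norm\Delta_1\ge\sqrt{d/(32m)}\ge2\eps$. Also $\E\norm\Delta_1^2\le d/m$. By Paley--Zygmund, $\rho$ is $\eps$-far with probability at least $1/128$. Apply Lemma~\ref{lem:lecam} with $n$ a small multiple of $\sqrt m$.
\end{proof}

\section{Certification Algorithm}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $\sigma$ and $0<\eps\le1$, we have $N=O\bigl(((1+\Gamma)/\eps^2+\sqrt d/\eps)\log D\bigr)$.
\end{theorem}

\subsection{A Two-Copy Subroutine}

Let $W$ be a Hermitian operator on two copies of a system, and suppose it commutes with their swap. For a state $\rho$, define
\[
Q(\rho)=\Tr W\rho^{\otimes2},\qquad v(\rho)=\bigl(\Tr W^2\rho^{\otimes2}\bigr)^{1/2},\qquad W_\rho=\Tr_2\bigl(W(I\otimes\rho)\bigr).
\]
Let $[W]_n$ be the average of $W$ over all pairs among $n\ge2$ copies. Its mean in the state $\rho^{\otimes n}$ is $Q(\rho)$. Disjoint pairs are uncorrelated, and pairs that share one copy have covariance $\Var_\rho(W_\rho)$. Hence, as in \cite{BOW19},
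\begin{equation}\label{eq:ustat}
\Var_{\rho^{\otimes n}}[W]_n\le\frac{4\Var_\rho(W_\rho)}n+\frac{4v(\rho)^2}{n^2}.
\end{equation}

The next lemma plays the role of a Hoffmann-J\o rgensen inequality for classical U-statistics \cite{GZ92}. It turns a bound in probability into a bound in expectation.

\begin{lemma}\label{lem:smooth}
Suppose that $\norm W\le K$, and that measuring $[W^2]_n$ on $\rho^{\otimes n}$ gives a value at most $t^2$ with probability $a\ge1/3$. Then there is a state $\rho'$ with squared fidelity at least $1-9/n$ to $\rho$ and with $v(\rho')\le3t+15K/n$.
\end{lemma}
\begin{proof}
Let $\psi$ purify $\rho$. Let $\Phi$ be the projection of $\psi^{\otimes n}$ onto the spectral subspace $[W^2]_n\le t^2$. This vector is permutation invariant, $\norm\Phi\le1$, and $\ip{\psi^{\otimes n},\Phi}=a$. With $W$ acting on the first two copies, symmetry gives $\norm{W\Phi}^2=\ip{\Phi,[W^2]_n\Phi}\le t^2$.

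Contract copies $3,\dots,n$ of $\Phi$ with $\psi$. The resulting two-copy vector $\chi$ has $\norm{W\chi}\le t$. Decompose it as
\[
\chi=a\,\psi\otimes\psi+\psi\otimes\varphi+\varphi\otimes\psi+\xi,\qquad\varphi\in\psi^\perp,\quad\xi\in\psi^\perp\otimes\psi^\perp .
\]
The $n$ components of $\Phi$ with exactly one factor in $\psi^\perp$ are orthogonal, and each has norm $\norm\varphi$. So $\norm\varphi^2\le1/n$. In the same way $\binom n2\norm\xi^2\le1$, so $\norm\xi\le2/n$.

Put $\psi'=\psi+\varphi/a$. Then $a\,\psi'\otimes\psi'=\chi-\xi+\varphi\otimes\varphi/a$, and therefore $\norm{W(\psi'\otimes\psi')}\le3(t+5K/n)$. Also $\ip{\psi,\psi'}=1$ and $1\le\norm{\psi'}^2\le1+9/n$. Take $\rho'$ to be the reduced state of $\psi'/\norm{\psi'}$.
\end{proof}

\begin{lemma}\label{lem:subroutine}
Suppose that $\norm W\le K$, that $Q\ge0$ on all states, that $Q(\sigma)=0$, and that
\begin{equation}\label{eq:linear}
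\Var_\rho(W_\rho)\le\Bigl(3+v(\rho)+\sqrt{KQ(\rho)}\Bigr)Q(\rho)\qquad\text{for all states }\rho .
\end{equation}
Let $0<\mu\le1$. Then there is a test on $O\bigl((1+v(\sigma))/\mu+\sqrt{K/\mu}\bigr)$ copies with the following guarantees, each holding with probability at least $2/3$. It accepts $\sigma$. It rejects every $\rho$ such that $Q(\rho')\ge\mu$ for all states $\rho'$ with $\norm{\rho'-\rho}_1\le\sqrt\mu$.
\end{lemma}
\begin{proof}
Let $v_0=1+v(\sigma)$, $n=\lceil C(v_0/\mu+\sqrt{K/\mu})\rceil$ and $n_1=10^4n$, with $C$ large. The test has two steps.
\begin{enumerate}
\item Measure $[W^2]_{n_1}$, and reject if the value exceeds $10v_0^2$.
\item Measure $[W]_n$ on fresh copies, and reject if the value is at least $\mu/2$. Otherwise accept.
\end{enumerate}
On $\sigma$, the first step rejects with probability at most $1/10$ by Markov's inequality. The second rejects with probability at most $16/C^2$ by \eqref{eq:ustat}, \eqref{eq:linear} and Chebyshev's inequality.

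Now let $\rho$ be as in the statement. We may assume that it passes the first step with probability at least $1/3$. Lemma~\ref{lem:smooth} gives a state $\rho'$ with
\[
\norm{\rho'-\rho}_1\le6/\sqrt{n_1}\le\sqrt\mu,\qquad v(\rho')\le10v_0+15K/n_1\le11n\mu/C .
\]
So $Q(\rho')\ge\mu$. By \eqref{eq:ustat} and \eqref{eq:linear},
\[
\frac{\Var_{\rho'^{\otimes n}}[W]_n}{Q(\rho')^2}\le\frac{4(3+v(\rho'))}{n\mu}+\frac{4\sqrt{K/\mu}}n+\frac{4v(\rho')^2}{n^2\mu^2}=O(1/C).
\]
Thus the second step rejects $\rho'$ with probability at least $0.9$. Finally, $\frac12\norm{\rho^{\otimes n}-\rho'^{\otimes n}}_1\le\sqrt{9n/n_1}=0.03$. So the second step rejects $\rho$ with probability at least $0.87$.
\end{proof}

\subsection{Bucketing and Twirling}

Let $L=\lceil6\log D\rceil$ and $q=2L+1$. For $0\le a<L$, let $P_a$ project onto the eigenvectors of $\sigma$ with eigenvalue in $(2^{-a-1},2^{-a}]$. Let $P_L$ project onto the rest, including the kernel. Take $\tau\in\calS$ attaining $\Gamma$, and define
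\[
U=\sum_{a=0}^Le^{2\pi\mathrm ia/q}P_a,\qquad W_0=\sum_\alpha X_\alpha^\circ\otimes X_\alpha^\circ,\qquad W=\frac1q\sum_{t=0}^{q-1}(U\otimes U)^{-t}\,W_0\,(U\otimes U)^t .
\]

\begin{lemma}\label{lem:signal}
This $W$ satisfies the hypotheses of Lemma~\ref{lem:subroutine} with $K=12dq$. Moreover, $Q(\rho)\ge\norm{\rho_A-\sigma_A}_1^2/q$ for all $\rho$.
\end{lemma}
\begin{proof}
By \eqref{eq:basis}, $\norm{\sum_\alpha X_\alpha\otimes X_\alpha}\le3d$. The map $X\mapsto X^\circ$ is a difference of two unital completely positive maps. Hence $\norm W\le\norm{W_0}\le12d$.

Let $\Delta_t=(U^t\rho U^{-t})_A-\sigma_A$ and $O_t=J_\tau^{-1}\Delta_t$. By \eqref{eq:basis},
\[
Q(\rho)=\frac1q\sum_t\norm{\Delta_t}_\tau^2,\qquad W_\rho=\frac1q\sum_tU^{-t}O_t^\circ U^t .
\]
The term $t=0$ and \eqref{eq:dominate} give the lower bound on $Q$. Since $U$ commutes with $\sigma$, we have $Q(\sigma)=0$. Variance is convex in the observable, so
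\[
\Var_\rho(W_\rho)\le\frac1q\sum_t\Tr\bigl((\sigma_A+\Delta_t)O_t^2\bigr)\le\frac1q\sum_t\bigl(3+\norm{O_t}\bigr)\norm{\Delta_t}_\tau^2 .
\]
The last step uses $\sigma_A\preceq3\tau$, $\ \Tr\Delta_tO_t^2=\Tr\tau O_t^3$ and $\Tr\tau O_t^2=\norm{\Delta_t}_\tau^2$. Finally, $\norm{O_t}^2\le3d\Tr\tau O_t^2\le3dq\,Q(\rho)$. This proves \eqref{eq:linear}.
\end{proof}

\begin{lemma}\label{lem:noise}
$v(\sigma)\le2\Gamma+48$.
\end{lemma}
\begin{proof}
Let $\tilde\sigma=\sum_a2^{-a}P_a\succeq\sigma$, and let $S=(\tilde\sigma\otimes\tilde\sigma)^{1/4}$. The integers $0,\dots,2L$ are distinct modulo $q$, so $S$ is a function of $U\otimes U$. It therefore commutes with $W$. Using this and then the triangle inequality,
\[
v(\sigma)\le\bigl(\Tr S^4W^2\bigr)^{1/2}=\norm{SWS}_2\le\norm{SW_0S}_2=\norm{\tilde G}_F,
\]
where $\tilde G_{\alpha\beta}=\Tr(\sqrt{\tilde\sigma}X_\alpha^\circ\sqrt{\tilde\sigma}X_\beta^\circ)$.

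With $\delta=2^{-L/2}\le D^{-3}$, we have $\sqrt{\tilde\sigma}\preceq\sqrt{2\sigma}+\delta I$. For Hermitian $Y$, the expression $\Tr(PYP'Y)$ is monotone in each of $P,P'\succeq0$. Hence
\[
\Tr\bigl(\sqrt{\tilde\sigma}Y\sqrt{\tilde\sigma}Y\bigr)\le2\Tr\bigl(\sqrt\sigma Y\sqrt\sigma Y\bigr)+4\delta D\norm Y^2 .
\]
If $\Tr\tau X^2=1$, then $\norm{X^\circ}^2\le12d$. So $0\preceq\tilde G\preceq2G+48\delta Dd\cdot\Id$, as $d^2\times d^2$ matrices. It follows that $\norm{\tilde G}_F\le2\Gamma+48\delta Dd^2\le2\Gamma+48$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\mu=\eps^2/(4q)$. Any state within $\sqrt\mu$ of an $\eps$-far state is $\eps/2$-far, so it has $Q\ge\mu$ by Lemma~\ref{lem:signal}. By Lemmas~\ref{lem:subroutine} and~\ref{lem:noise}, $O(q(1+\Gamma)/\eps^2+q\sqrt d/\eps)$ copies suffice.
\end{proof}

\subsection{Classical Labels}

For a labelled ensemble, the subroutine can be run on the labels alone. It then becomes a kernel test in the sense of \cite{GBR12}.

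\begin{lemma}\label{lem:labels}
For a labelled ensemble $\sigma$, any $\tau\in\calS$ and $0<\eps\le1$,
\[
\Nna=O\Bigl(\frac{1+\Gamma_\tau}{\eps^2}+\frac{\max_x\norm{\psi_x}_\tau}\eps\Bigr).
\]
\end{lemma}
\begin{proof}
By Fact~\ref{fact:support}, assume that $\rho=\Pi\rho\Pi$. Then $\rho_A=\sum_xp'_x\psi_x$, where $p'$ is the law of the label. Let $\phi_x=J_\tau^{-1/2}(\psi_x-\sigma_A)$. On two copies of the label register, take
\[
W=\sum_{x,y}\ip{\phi_x,\phi_y}\proj{x,y}.
\]
Since $\sigma_A$ is an average of the $\psi_x$, we have $\norm W\le4\max_x\norm{\psi_x}_\tau^2$.

Let $\bar\phi$ be the mean of $\phi_x$ under $p'$, and let $T$ be its second moment operator. Then $Q=\norm{\bar\phi}_2^2=\norm{\rho_A-\sigma_A}_\tau^2$ and $v=\norm T_F$. The variance in \eqref{eq:linear} is at most $\ip{\bar\phi,T\bar\phi}\le vQ$.

For a labelled ensemble, $\ip{X,RX}=\Var_{x\sim p}\Tr(\psi_xX)$. So when $p'=p$, we have $T=J_\tau^{-1/2}RJ_\tau^{-1/2}$ and $v=\Gamma_\tau$. Apply Lemma~\ref{lem:subroutine} with $\mu=\eps^2/16$. Both of its observables are diagonal, so they can be computed from the measured labels.
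\end{proof}

\subsection{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:compare}. Now suppose that $\eps\le cf/(d\log d)$. Then $\sqrt d/\eps\le f/\eps^2$, which gives the second upper bound. If $\Gamma\le1$, then $f=O(\log d)$, and Lemma~\ref{lem:baseline} gives the lower bound. Otherwise $f=O(\Gamma\log d)$. Since $\kappa\le d$, Theorem~\ref{thm:lower} applies and gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
(1) Let $\sigma_A=\sum_i\lambda_i\proj i$. Let the label $x$ be an $O(\log d)$-bit seed for 4-wise independent signs $s_1,\dots,s_d$ \cite{ABI86}. Let $\psi_x$ be the projector onto $\sum_is_i\sqrt{\lambda_i}\ket i$. The average of $\psi_x$ is $\sigma_A$, and
\[
\ip{X,RX}=\Var_x\Tr(\psi_xX)\le2\sum_{i,j}\lambda_i\lambda_j|X_{ij}|^2 .
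\]
Take $\tau\in\calS$ with $\tau_0$ proportional to $\sigma_A^{2/3}$. Since $\sqrt{\lambda_i\lambda_j}\,w_{ij}\le3$,
\[
\Gamma_\tau^2\le\sum_{i,j}(2\lambda_i\lambda_jw_{ij})^2\le36 .
\]
Also
\[
\norm{\psi_x}_\tau^2=\sum_{i,j}\lambda_i\lambda_jw_{ij}\le\Bigl(\sum_i\frac{\lambda_i}{\sqrt{\tau_i}}\Bigr)^2\le3\norm{\sigma_A}_{2/3}^2\le3d .
\]
Lemma~\ref{lem:labels} now gives the claim.

(2) Combine Lemmas~\ref{lem:baseline} and~\ref{lem:subsample}.

(3) Since $\norm{\psi_x}_\tau^2\le3d$ for all $\tau\in\calS$, Lemma~\ref{lem:labels} gives $\Nna=O((1+\Gamma)/\eps^2+\sqrt d/\eps)$. For the lower bound, recall that $r=1$. If $\eps\le c\Gamma/\sqrt{d\log D}$, then Theorem~\ref{thm:lower} gives $N=\Omega(\Gamma/\eps^2)$. Otherwise $\Gamma/\eps^2=O(\sqrt{d\log D}/\eps)$. In both cases, part (2) and Lemma~\ref{lem:compare} finish the proof.
\end{proof}

\section{Incoherent Measurements}\label{sec:inc}

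Let $\calT$ be the space of traceless Hermitian matrices $\Delta$ with $\Delta=\Pi\Delta\Pi$. In this section, POVMs and observables act on the support of $\sigma$. For lower bounds this loses nothing, because all our alternatives lie in that support.

\begin{definition}\label{def:g}
A \emph{witness} is a finite POVM $\{M_z\}$ together with Hermitian operators $\{O_z\}$ such that
\[
\sum_z\Tr(M_z\Delta)\Tr(O_z\Delta)\ge\norm{\Delta_A}_1^2\qquad\text{for all }\Delta\in\calT .
\]
Its \emph{cost} is $\bigl(\sum_z\Tr(\sigma M_z)\Tr(\sigma O_z^2)\bigr)^{1/2}$. We define $g(\sigma)$ as the infimum of the cost over all witnesses.
\end{definition}

\subsection{Scores and Duality}

Give $\calT$ the inner product $(\Delta,\Delta')=\ip{\Delta,J_\sigma^{-1}\Delta'}$, with norm $|\cdot|$. Transposes, traces and covariances on $\calT$ refer to this inner product. For a POVM $M$ with nonzero elements, define
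\[
p_z=\Tr\sigma M_z,\qquad u_z=J_\sigma(M_z/p_z-\Pi)\in\calT,\qquad F_M=\sum_zp_z\,u_zu_z^\top .
\]
We call $u_z$ the \emph{score} of the outcome $z$. We have $\sum_zp_zu_z=0$ and
\begin{equation}\label{eq:score}
\Tr M_z(\sigma+\Delta)=p_z\bigl(1+(u_z,\Delta)\bigr).
\end{equation}

\begin{lemma}\label{lem:scores}
For every POVM $M$, we have $|u_z|^2\le1/\lambda$ and $F_M\preceq\Id$. There is a POVM $M^0$ with $F_{M^0}\succeq(\lambda^2/2)\Id$.
\end{lemma}
\begin{proof}
First, $|u_z|^2\le\Tr(\sigma M_z^2)/p_z^2\le\norm{M_z}/p_z\le1/\lambda$.

The second claim is the Braunstein--Caves inequality \cite{BC94}. Indeed, if $\Delta=J_\sigma O$, then Cauchy--Schwarz gives $\Tr(M_z\Delta)^2\le p_z\Tr(M_zO\sigma O)$. Divide by $p_z$ and sum over $z$.

For the third claim, let $\ell\le1/\lambda$ be the rank of $\sigma$. Let $M^0$ come from a weighted state 2-design on the support of $\sigma$. Since $\ip{y,\sigma y}\le1$ for unit vectors $y$,
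\[
(\Delta,F_{M^0}\Delta)\ge\ell\,\E_y\ip{y,\Delta y}^2=\frac{\norm\Delta_2^2}{\ell+1}\ge\frac{\lambda|\Delta|^2}{\ell+1}\ge\frac{\lambda^2|\Delta|^2}2 .\qedhere
\]
\end{proof}

In Definition~\ref{def:g} we may assume $\Tr\sigma O_z=0$, since centering $O_z$ does not increase the cost. Put $o_z=J_\sigma O_z\in\calT$. Then the quadratic form of the witness and its squared cost are
\begin{equation}\label{eq:form}
\Delta\mapsto\sum_zp_z\,(u_z,\Delta)(o_z,\Delta)\qquad\text{and}\qquad\sum_zp_z|o_z|^2 .
\end{equation}
Because $F_{M^0}$ is invertible, every quadratic form on $\calT$ can be written in this way. In particular, $g<\infty$.

For a positive semidefinite operator $\Sigma$ on $\calT$, define $\nu(\Sigma)=\sup_M(\Tr\Sigma F_M\Sigma)^{1/2}$.

\begin{lemma}\label{lem:duality}
If $g>0$, then there is a covariance $\Sigma\ne0$ such that $\Delta\sim\mathcal N(0,\Sigma)$ satisfies $\E\norm{\Delta_A}_1^2\ge c\,g\,\nu(\Sigma)$.
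\end{lemma}
\begin{proof}
Let $\calQ$ be the set of all forms \eqref{eq:form} of cost at most $1$, whether or not they are witnesses. Choosing one of two POVMs at random, and recording the choice, averages both the forms and the squared costs. So $\calQ$ is convex. By Lemma~\ref{lem:scores}, it is bounded and contains a neighborhood of $0$. Hence the compact convex set $\frac g2\overline\calQ$ is contained in $\frac{3g}4\calQ$.

By the definition of $g$, each form in $\frac g2\overline\calQ$ is smaller than $\norm{\Delta_A}_1^2$ at some $\Delta$. By compactness, finitely many points $\Delta_1,\dots,\Delta_k$ suffice for all these forms. The minimax theorem then gives one weighting of the points that works against every form. After absorbing the weights into the $\Delta_i$, and putting $\Sigma=\sum_i\Delta_i\Delta_i^\top$, we have
\[
\sum_i\norm{(\Delta_i)_A}_1^2>\frac g2\sup_{Q\in\calQ}\sum_iQ(\Delta_i)=\frac g2\sup\sum_zp_z(\Sigma u_z,o_z)=\frac g2\,\nu(\Sigma).
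\]
The second supremum is over all POVMs and all $\{o_z\}$ of cost at most $1$. Fact~\ref{fact:gauss}(3) completes the proof.
\end{proof}

\subsection{Adaptive Lower Bound}

\begin{lemma}\label{lem:inclower}
If $0<\eps\le c\lambda^4$, then $\Ninc=\Omega((1+g)/\eps^2)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:baseline}, we may assume $g\ge1$. Scale the covariance of Lemma~\ref{lem:duality} so that $\E\norm{\Delta_A}_1^2=2\eps^2$. Then $\nu\triangleq\nu(\Sigma)\le C\eps^2/g$. By Fact~\ref{fact:gauss}(4) and Paley--Zygmund, $\norm{\Delta_A}_1\ge\eps$ with probability at least a universal $\beta>0$.

Fix a small constant $\eta>0$, and let $n=\lfloor\eta/\nu\rfloor$. If $c$ is small enough in terms of $\eta$, then $n=\Omega(g/\eps^2)$ and $n\lambda^8\ge\eta^{-2}$.

\emph{The alternative.} Let $\mathcal B=\{\Delta\in\calT:|\Delta|\le1/(\lambda\sqrt n)\}$. On $\mathcal B$, every score $u$ satisfies $|(u,\Delta)|\le(n\lambda^3)^{-1/2}\le1/2$. Applying \eqref{eq:score} to rank-one POVM elements shows that $\sigma+\Delta$ is then a state. Let $\rho=\sigma+\Delta$ if $\Delta\in\mathcal B$, and $\rho=\sigma$ otherwise. Since $\dim\calT\le\lambda^{-2}$, the POVM $M^0$ gives
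\begin{equation}\label{eq:trace}
\E|\Delta|^2=\Tr\Sigma\le\frac{\norm\Sigma_F}\lambda\le\frac{2\nu}{\lambda^2}\le\frac{2\eta}{n\lambda^2}.
\end{equation}
So $\rho$ is $\eps$-far with probability at least $\beta-2\eta$.

\emph{Typical transcripts.} Fix the coins of an adaptive tester, and run it on $\sigma$. Let $u_1,\dots,u_n$ be the scores of its outcomes, and let $F_t$ be the operator $F_M$ of its $t$-th POVM. The $u_t$ are martingale differences with conditional covariances $F_t$. Put
\[
S_t=\sum_{i\le t}u_i,\qquad S=S_n,\qquad V=\sum_tu_tu_t^\top,\qquad Y=\sum_t(\Sigma S_{t-1},u_t)=\tfrac12(S,\Sigma S)-\tfrac12\Tr\Sigma V .
\]
By the definition of $\nu$, both $\E|\Sigma S_t|^2$ and $\E\Tr\Sigma V\Sigma$ are at most $n\nu^2\le\eta^2/n$. Since $F_t\preceq\Id$, we have $\E Y^2\le\sum_t\E|\Sigma S_{t-1}|^2\le\eta^2$. Also $\E\norm{V-\sum_tF_t}_F^2\le n/\lambda^2$. By Markov's inequality, with probability at least $1-4\eta$,
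\begin{equation}\label{eq:typical}
|Y|\le\sqrt\eta,\qquad|\Sigma S|^2\le\eta/n,\qquad\Tr\Sigma V\Sigma\le\eta/n,\qquad\norm V\le2n .
\end{equation}

\emph{The likelihood ratio.} Fix a transcript that satisfies \eqref{eq:typical}. By \eqref{eq:score}, its likelihood ratio satisfies
\[
\mathcal L\ge\E_\Delta\Bigl[1_{\mathcal B}(\Delta)\prod_t\bigl(1+(u_t,\Delta)\bigr)\Bigr].
\]
For $|x|\le1/2$, we have $\ln(1+x)\ge x-x^2/2-|x|^3$. On $\mathcal B$,
\[
\sum_t|(u_t,\Delta)|^3\le(n\lambda^3)^{-1/2}(\Delta,V\Delta)\le2(n\lambda^7)^{-1/2}\le2\eta .
\]
Put $m=\Sigma S$ and $Z=(\Delta+m,V(\Delta+m))$. Shifting the Gaussian by $m$ gives
\[
\mathcal L\ge e^{-2\eta}\,\E\Bigl[1_{\mathcal B}(\Delta)\,e^{(S,\Delta)-(\Delta,V\Delta)/2}\Bigr]=e^{-2\eta+(S,\Sigma S)/2}\,\E\Bigl[1_{\mathcal B}(\Delta+m)\,e^{-Z/2}\Bigr].
\]
By \eqref{eq:typical}, $(m,Vm)\le2\eta$ and $\Tr(\Sigma V\Sigma V)\le\norm V\Tr\Sigma V\Sigma\le2\eta$. Hence $\E Z\le\Tr\Sigma V+2\eta$, and
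\[
\Var Z=2\Tr(\Sigma V\Sigma V)+4(Vm,\Sigma Vm)\le4\eta+4\norm{V^{1/2}\Sigma V^{1/2}}\,(m,Vm)=O(\eta).
\]
By \eqref{eq:trace} and \eqref{eq:typical}, $\Pr[\Delta+m\notin\mathcal B]\le3\eta$. So with probability $1-O(\eta^{1/3})$, we have both $\Delta+m\in\mathcal B$ and $Z\le\E Z+\eta^{1/3}$. It follows that
\[
\mathcal L\ge\bigl(1-O(\eta^{1/3})\bigr)e^{Y-O(\eta^{1/3})}\ge1-O(\eta^{1/3}).
\]
The total variation distance is the expectation of $(1-\mathcal L)_+$ under $\sigma$, which is therefore $O(\eta^{1/3})$. For small $\eta$, Lemma~\ref{lem:lecam} applies.
\end{proof}

\subsection{A Two-Round Algorithm}

\begin{lemma}\label{lem:incupper}
For every $0<\eps\le1$, there is a two-round incoherent tester that uses $O((1+g)/\eps^2+\lambda^{-3})$ copies.
\end{lemma}
\begin{proof}
Take a witness of cost at most $1+g$. Mix its POVM equally with $M^0$, double its vectors $o_z$, and set $o_z=0$ on the outcomes of $M^0$. The new POVM $M$ has $F_M\succeq(\lambda^2/4)\Id$. The form is unchanged, and the cost is at most $2(1+g)$.

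Next, replace the map $z\mapsto o_z$ by its orthogonal projection in $L^2(p)$ onto the linear functions of $u_z$. This preserves the form \eqref{eq:form} and does not increase the cost. Now $o_z=\Lambda u_z$ for a linear map $\Lambda$, and so $\sum_zp_zo_z=0$.

Apply Fact~\ref{fact:support}, and replace each copy by $\sigma$ with probability $1/2$. The tester now measures a state $\sigma+\Delta\succeq\sigma/2$ with $\Delta\in\calT$. Either $\Delta=0$ or $\norm{\Delta_A}_1\ge\eps/4$. Let $n=\lceil C((1+g)/\eps^2+\lambda^{-3})\rceil$.
\begin{enumerate}
\item Measure $n$ copies with $M$. Let $\bar o$ be the average of the resulting vectors $o_z$.
\item Measure the observable $J_\sigma^{-1}\bar o$ on $n$ fresh copies. Reject if the average $Z$ is at least $\eps^2/16$.
\end{enumerate}
If $\Delta=0$, then $\E Z^2=\E|\bar o|^2/n\le4(1+g)^2/n^2$. So the test rejects with probability at most $1/100$.

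For the other case we use a consequence of the Berry--Esseen theorem. If $|X-\E X|^2\le b\Var X$ almost surely, then an average of at least $C'b$ independent copies of $X$ is at least $\E X$ with probability at least $1/3$. Here $C'$ is universal.

In the first round, take $X=(o_z,\Delta)=(u_z,a)$, where $a=\Lambda^\top\Delta$. By \eqref{eq:score}, its mean is the value of the form at $\Delta$, which is at least $\eps^2/16$. We have $|X-\E X|^2\le4|a|^2/\lambda$. Since $\sigma+\Delta\succeq\sigma/2$, we also have $\Var X\ge\frac12(a,F_Ma)\ge\lambda^2|a|^2/8$. So we may take $b=32/\lambda^3$, and $(\bar o,\Delta)\ge\eps^2/16$ with probability at least $1/3$.

In the second round, the mean is $(\bar o,\Delta)$. Each eigenvalue occurs with probability at least $\lambda/2$, so we may take $b=2/\lambda$. Altogether, the test rejects with probability at least $1/9$. A constant number of parallel runs distinguishes $1/9$ from $1/100$.
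\end{proof}

\subsection{The Second Round Is Needed}

Let $k\ge2$ and $d=k^4$. Fix a rank-$k$ projector $P$ on $A$ and a finite weighted unitary 4-design $(\pi_x,U_x)$. Put
\[
P_x=U_xPU_x^\dagger,\qquad\sigma=\sum_x\pi_x\,\frac{P_x}k\otimes\proj x .
\]
Then $\sigma_A=I/d$. For traceless $X$, the second moments of the Haar measure give
\begin{equation}\label{eq:twirl}
\E_x[P_xXP_x]=\theta X,\qquad\theta=\frac{k^2-k/d}{d^2-1}\in\Bigl[\frac{k^2}{2d^2},\frac{2k^2}{d^2}\Bigr].
\end{equation}

\begin{lemma}\label{lem:sepupper}
For this state, $g\le2k^{3/2}$.
\end{lemma}
\begin{proof}
Read the label $x$, and then measure a state 2-design on the range of $P_x$, with outcome a unit vector $y$. For $z=(x,y)$, let $H_z=(k+1)yy^\dagger-P_x-I/d$. This matrix is traceless, and $\norm{H_z}_2^2\le2k^2$. The design property gives $\sum_z\Tr(M_z\Delta)H_z=\Delta_A$ for $\Delta\in\calT$.

Take $O_z=d\,\Pi H_z\Pi$. The resulting form is $d\norm{\Delta_A}_2^2\ge\norm{\Delta_A}_1^2$, so this is a witness. By \eqref{eq:twirl}, $\Tr\sigma O_z^2=d^2\theta\norm{H_z}_2^2/k\le4k^3$.
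\end{proof}

The random labels prevent a nonadaptive tester from concentrating on a few directions. The next lemma makes this precise.

\begin{lemma}\label{lem:design}
Draw $x\sim\pi$, and then choose a unit vector $y$ in the range of $P_x$ by any random rule. Then $\Xi=\E(yy^\dagger)^{\otimes2}$ satisfies $\norm\Xi_2\le8/d$.
\end{lemma}
\begin{proof}
Let $H$ be Hermitian with $\norm H_2=1$, and put $h(y)=\ip{y\otimes y,H(y\otimes y)}$. Under the uniform measure on the sphere of $\mathbb C^d$, its mean $\bar h$ satisfies $|\bar h|\le2/d$. The Poincar\'e inequality on the sphere gives
\[
\Var h\le\frac{16\,\E\norm{H(y\otimes y)}^2}{2d-1}\le\frac{32}{d^3}.
\]
On the unit sphere of the range of $P_x$, the function $h-\bar h$ is a Hermitian form in $y\otimes y$. These forms make up a unitarily invariant space of dimension at most $k^4$. For an orthonormal basis of such a space, the sum of squares is constant and equals the dimension. So the square of the supremum of $|h-\bar h|$ is at most $k^4$ times its mean square.

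Averaging over the 4-design gives $\E_x\sup_y|h(y)-\bar h|\le k^2\sqrt{32/d^3}\le6/d$. Hence $|\Tr H\Xi|\le8/d$ for every such $H$.
\end{proof}

\begin{lemma}\label{lem:seplower}
For this state and $0<\eps\le ck/d$, we have $\Nna=\Omega(k^2/\eps^2)$.
\end{lemma}
\begin{proof}
Let $H$ be a standard Gaussian in the space of traceless Hermitian matrices on $A$. With probability at least $1/2$, we have $\norm H=O(\sqrt d)$ and $\norm H_1\ge\norm H_2^2/\norm H=\Omega(d^{3/2})$. Put $t=C\eps\sqrt d/k$. Let $O=tH$ if $\norm{tH}\le1$, and $O=0$ otherwise. By \eqref{eq:twirl}, the state $\rho=\sqrt\sigma(I+O)\sqrt\sigma$ has marginal $I/d+\theta O/k$. For large $C$ and small $c$, it is $\eps$-far with probability at least $1/2$.

All these states are block diagonal in the label and supported on $\Pi$. As in \cite{CLO22}, we may therefore compress and refine each POVM so that its elements are multiples of $yy^\dagger\otimes\proj x$, with $y$ a unit vector in the range of $P_x$. The likelihood ratio of such an outcome is $1+\ip{y,Oy}$.

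Fix the tester's coins. Let $\Xi_j$ be the matrix of Lemma~\ref{lem:design} for the $j$-th outcome under $\sigma$. With $O'$ an independent copy of $O$, the $\chi^2$-divergence of the transcript satisfies
\[
1+\chi^2=\E\prod_{j=1}^n\bigl(1+\Tr\Xi_j(O\otimes O')\bigr)\le\E\exp\Bigl(\sum_j\Tr\Xi_j(O\otimes O')\Bigr)\le\exp\bigl((8nt^2/d)^2\bigr).
\]
The last step is Lemma~\ref{lem:chaos}, and it holds when $8nt^2/d\le1/2$. Since $t^2/d=C^2\eps^2/k^2$, Lemma~\ref{lem:lecam} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inc}]
Lemmas~\ref{lem:inclower} and~\ref{lem:incupper} give the first statement, since $\lambda^{-3}\le1/\eps^2$ in its range. Lemmas~\ref{lem:sepupper} and~\ref{lem:seplower}, with $k=d^{1/4}$, then give the separation.
\end{proof}

\appendix

\section{Deferred Proofs}\label{app}

Write $T_\tau=(\tau\otimes\tau^\top)^{-1/4}\omega(\tau\otimes\tau^\top)^{-1/4}$ and $f_\tau=\norm{T_\tau}_2$, so that $f=\inf_\tau f_\tau$.

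\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Inequality \eqref{eq:holder} gives $f\ge1$. The choice $\tau=I/d$ gives $f\le d\norm\omega_2\le d$.

Let $G^0_{\alpha\beta}=\Tr(\sqrt\sigma X_\alpha\sqrt\sigma X_\beta)$. Expand $\omega$ in the eigenbasis of $\tau$ on $A$ and the conjugate basis on $A^*$. By \eqref{eq:omega} and \eqref{eq:basis},
\begin{equation}\label{eq:entries}
\norm{G^0}_F^2=\sum_{i,j,k,l}w_{ij}w_{kl}\,|\omega_{ik,jl}|^2,\qquad f_\tau^2=\sum_{i,j,k,l}\frac{|\omega_{ik,jl}|^2}{\sqrt{\tau_i\tau_j\tau_k\tau_l}} .
\end{equation}
The matrix $G^0-G$ is positive semidefinite of rank one, with norm $\norm{\sigma_A}_\tau^2$. Hence $\Gamma_\tau\le\norm{G^0}_F\le f_\tau$ for every full-rank $\tau$.

Given a full-rank $\tau_0$, the corresponding $\tau\in\calS$ has $J_\tau^{-1}\preceq3J_{\tau_0}^{-1}$. Since $\Gamma_\tau=\norm{R^{1/2}J_\tau^{-1}R^{1/2}}_F$, we get $\Gamma\le3\Gamma_{\tau_0}\le3f_{\tau_0}$. So $\Gamma\le3f$.

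Conversely, let $\tau\in\calS$ attain $\Gamma$. Since $\sigma_A\preceq3\tau$,
\[
\norm{\sigma_A}_\tau^2=\sup_X\frac{(\Tr\sigma_AX)^2}{\Tr\tau X^2}\le3,
\]
and so $\norm{G^0}_F\le\Gamma+3$. The eigenvalues of $\tau$ lie in $m=O(\log d)$ dyadic buckets. These split $AA^*$ into $m^2$ subspaces, with projectors $P_b$. The matrix $T=T_\tau\succeq0$ equals $\sum_bT^{1/2}P_bT^{1/2}$, and the $b$-th summand has the same Hilbert--Schmidt norm as $P_bTP_b$. Therefore
\[
f\le\sum_b\norm{P_bTP_b}_2\le m\Bigl(\sum_b\norm{P_bTP_b}_2^2\Bigr)^{1/2}\le2m\norm{G^0}_F .
\]
The last step uses \eqref{eq:entries} and the bound $(\tau_i\tau_j)^{-1/2}\le2w_{ij}$ for $i,j$ in the same bucket. \qed

\subsection{Computations for Example~\ref{ex:values}}\label{app:examples}

The map $\tau\mapsto(\tau\otimes\tau^\top)^{1/2}$ is operator concave \cite{And79}, so its inverse is operator convex. Thus $f_\tau=\norm{\omega^{1/2}(\tau\otimes\tau^\top)^{-1/2}\omega^{1/2}}_2$ is convex in $\tau$. If $U\otimes V$ commutes with $\sigma$, then $U\otimes\bar U$ commutes with $\omega$, and $f_{U\tau U^\dagger}=f_\tau$. So in \eqref{eq:f} we may average $\tau$ over any group of such symmetries. When the group is irreducible on $A$, this gives $f=d\norm\omega_2=d\cdot2^{-S_2/2}$.

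\emph{No side information.} Here $\omega$ is pure, so $f_\tau=\Tr T_\tau=\norm{\tau^{-1/4}\sqrt\sigma\,\tau^{-1/4}}_2^2$. By \eqref{eq:holder}, this is at least $(\Tr\sqrt\sigma)^2$. That value is approached as $\tau$ tends to $\sqrt\sigma/\Tr\sqrt\sigma$ through states commuting with $\sigma$.

\emph{An eigenvector index.} If $\sigma=\sum_i\lambda_i\proj{i,i}$, then $\omega=\sum_i\lambda_i\proj{i,i}$. By symmetry we may take $\tau$ diagonal, and then $f_\tau^2=\sum_i\lambda_i^2/\tau_i^2$. By H\"older's inequality, the infimum is $(\sum_i\lambda_i^{2/3})^3$.

\emph{A purification.} If $\sigma$ is pure, then \eqref{eq:omega} gives $\omega=\sigma_A\otimes\sigma_A^\top$. So $f=1$.

\emph{Noisy EPR pairs.} The Pauli group acts irreducibly, so $f=d\norm\omega_2$, and this is multiplicative over the pairs. For one pair with error distribution $p$,
\[
f^2=\sum_{P,P'}\Tr(\sqrt\sigma P\sqrt\sigma P')^2=\sum_P\Bigl(\sum_E\sqrt{p_E\,p_{EP}}\Bigr)^2,
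\]
where the sums are over Pauli matrices and products are taken up to phase. Substituting $p=(1-3t,t,t,t)$ gives the stated value.

\subsection{The Range of Precision in Theorem~\ref{thm:main}}\label{app:range}

Let $\Phi$ be a maximally entangled state, and let $\ket e$ be an additional basis vector of $B$. For $0<\eps\le c$ and $\eta=\eps/20$, consider the erased purification
\[
\sigma=(1-\eta)\Phi+\eta\,(I/d)\otimes\proj e .
\]
Then $\omega=(1-\eta)I/d^2+\eta\Phi$. By symmetry, $f=d\norm\omega_2\ge\eta d$, and so $\eps\le20f/d$.

Measure each copy with the three projectors $\Phi$, $I\otimes\proj e$ and their complement. Let $b$ and $b'$ be the probabilities of the second and third outcomes. Measuring whether $B$ is in the state $\ket e$ does not change the marginal on $A$. It follows that $\norm{\rho_A-I/d}_1\le2b+2\sqrt{b'}$. So an $\eps$-far state has $b\ge\eps/4$ or $b'\ge\eps^2/16$, whereas $\sigma$ has $b=\eps/20$ and $b'=0$. Hence $N=O(1/\eps^2)$, which is smaller than $f/\eps^2$ by a factor $\Omega(\eps d)$.

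\end{document}
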